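# A Short Proof That Asymptotic Regulation Need Not Be Robust to Continuous Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regulators with an internal model keep the steady-state error at zero under small parametric changes of a linear plant. Bin, Astolfi and Marconi proved that this can fail for unstructured perturbations: in some problems, no finite-dimensional $\mathcal C^1$ regulator achieves asymptotic regulation robustly in the weak $\mathcal C^0$ topology. Their proof bounds the dimension of the regulator by means of Fourier coefficients and the Morse–Sard theorem. We prove the same theorem, on the same example, from the fact that the square root is not differentiable at zero. Two complements, not needed for this proof, treat smooth perturbations of the example. The first extends the theorem, in the same topology, to finite-dimensional regulators that are only continuous. The second covers polynomial perturbations and finite-dimensional $\mathcal C^1$ regulators.

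## I. Introduction

### A. Problem Overview

This paper concerns systems

$$
\dot w=s(w),\qquad \dot x_p=f_p(w,x_p,u),\qquad y=h_p(w,x_p), \tag{1}
$$

with exogenous signal $w\in\mathbb R^{n_w}$, plant state $x_p\in\mathbb R^{n_p}$, input $u\in\mathbb R^{n_u}$ and measurement $y\in\mathbb R^{n_y}$. Some components of $y$ form the *regulation error* $e$. *Asymptotic regulation* asks for a regulator

$$
\dot x_c=f_c(x_c,y),\qquad u=h_c(x_c,y),\qquad x_c(0)\in X_c, \tag{2}
$$

with $X_c\subset\mathbb R^{n_c}$ compact, that keeps the closed loop bounded and makes $e$ vanish at the steady state. The regulator is *robust* if it still does so after any small change of (1).

For linear systems with a known exosystem and parametric uncertainty, robust regulators are described by the internal model principle [1], [2]. Bin, Astolfi, Marconi and Praly [3] conjectured that finite-dimensional regulators cannot be robust in a general nonlinear setting. Bin, Astolfi and Marconi [4, Theorem 5] proved this for $\mathcal C^1$ regulators and $\mathcal C^0$-small perturbations. They realize every small trigonometric polynomial of degree $N$ as a perturbation of one plant. They then map the initial state of the regulator to the Fourier coefficients of its output, and apply the Morse–Sard theorem to obtain a lower bound on $n_c$ that grows with $N$. We know of no other proof of their theorem.

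Among related results, an obstruction for linear regulators of time-varying linear plants is given in [5]. Robust asymptotic regulation of a class of periodic minimum-phase plants is obtained in [6] with an infinite-dimensional regulator. The influence of the smoothness of exogenous signals on the solvability of linear regulation problems is studied in [7].

### B. A Motivating Example

We use the example of [4], namely

$$
\dot w_1=w_2,\qquad \dot w_2=-w_1,\qquad \dot x_p=w_1+q(w)+u,\qquad y=e=x_p, \tag{3}
$$

with $w(0)=(0,1)$, so that $w(t)=(\sin t,\cos t)$. The continuous function $q$ is the perturbation, and its nominal value is zero.

Only the input $u=-w_1-q(w)$ holds $e$ at zero. A $\mathcal C^1$ regulator produces inputs that are differentiable in time, whereas $q(w(t))$ need not be differentiable, however small $q$ is. This is the whole argument.

### C. Contributions and Organization of the Paper

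We turn this observation into a proof of [4, Theorem 5]. The proof uses one family of perturbations, $q(w)=\epsilon\sqrt{|w_1|}$, for all regulators. Its only external ingredients are the existence and continuation of solutions of differential equations. The framework and the example come from [4], as does the use of the error-zeroing input, which is classical in regulation theory (see, e.g., [8]). Our contribution is to replace the dimension count by a comparison of regularity.

Sections II and III recall the definitions. Section IV states and proves the theorem. Section V presents two complements on smooth perturbations, which are proved in the Appendix and are not used elsewhere.

## II. Preliminaries

### A. Notation and Basic Definitions

We write $\mathcal C^k$ for the $k$ times continuously differentiable maps. Given a compact set $\mathbf P$, the *weak $\mathcal C^k$ topology on $\mathbf P$* is the one induced by the semimetric

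$$
d_k(F,G):=\max_{0\le i\le k}\ \max_{p\in\mathbf P}\big|D^iF(p)-D^iG(p)\big| .
$$

### B. Systems and Limit Sets

Let $\Sigma$ be a system $\dot\xi=g(\xi)$, with $g:\mathbb R^n\to\mathbb R^n$ continuous. We use two standard facts [9, Chapter II]. Every point is the initial state of a maximal solution, which is $\mathcal C^1$ on an interval $[0,T)$ with $0<T\le\infty$. If a maximal solution is bounded, then $T=\infty$.

For $\Xi\subset\mathbb R^n$, let $\mathcal R^t(\Xi)$ be the set of values taken at times $\ge t$ by the maximal solutions starting in $\Xi$. The *limit set* from $\Xi$ is

$$
\Omega(\Xi):=\bigcap_{t\ge0}\overline{\mathcal R^t(\Xi)} .
$$

The maximal solutions starting in $\Omega(\Xi)$ are the *steady-state trajectories*. The system is *uniformly ultimately bounded* from $\Xi$ if $\mathcal R^{t_0}(\Xi)$ is nonempty and bounded for some $t_0\ge0$.

**Lemma 1.** *If $\Sigma$ is uniformly ultimately bounded from $\Xi$, it has a bounded solution $\xi:[0,\infty)\to\mathbb R^n$ with $\xi(0)\in\Xi$. Whenever $t_k\to\infty$, each cluster point of $\{\xi(t_k)\}_k$ is the initial state of a steady-state trajectory.* ◁

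*Proof.* Since $\mathcal R^{t_0}(\Xi)$ is nonempty, some maximal solution $\xi$ from $\Xi$ is defined at $t_0$. It is continuous on $[0,t_0]$ and lies in $\mathcal R^{t_0}(\Xi)$ afterwards. Hence it is bounded, and so defined on $[0,\infty)$. For each $t$, we have $\xi(t_k)\in\mathcal R^t(\Xi)$ for all large $k$. Thus every cluster point lies in $\Omega(\Xi)$, and a maximal solution starts there. ∎

## III. The Framework

The following definitions are those of [4], specialized to asymptotic regulation.

### A. Perturbations

The data of (1) are the map $F:=(s,f_p,h_p)$ and the set $X$ of initial values of $(w,x_p)$. The map $F$ ranges over $\mathcal F:=\mathcal C^0$. This space carries the weak $\mathcal C^0$ topology $\tau_{\mathcal F}$ on $\mathbf P=\mathbf X\times\mathbf U$, where $\mathbf X\subset\mathbb R^{n_w+n_p}$ and $\mathbf U\subset\mathbb R^{n_u}$ are compact neighborhoods of the origin. The set $X$ ranges over the family $\mathcal X$ of compact subsets of $\mathbb R^{n_w+n_p}$, which carries an arbitrary topology $\tau_{\mathcal X}$. A *problem* is a choice of the dimensions, of $\mathbf P$ and of $\tau_{\mathcal X}$.

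### B. Robustness

**Definition 1.** A regulator (2), with $f_c$ and $h_c$ continuous, *regulates* $(F,X)$ if the closed loop (1)–(2) is uniformly ultimately bounded from $X\times X_c$, and $e$ vanishes identically along each of its steady-state trajectories. ◁

The second requirement is the property called $\mathcal P_0$ in [4].

**Definition 2.** The regulator *achieves $\mathcal P_0$ robustly* at $(F^\circ,X^\circ)$ if it regulates every $(F,X)$ in some $\tau_{\mathcal F}\times\tau_{\mathcal X}$-neighborhood of $(F^\circ,X^\circ)$. ◁

## IV. Nonexistence of Robust Regulators

Let $F_q$ be the map $F$ of system (3). Fix any nonempty compact set $X_p\subset\mathbb R$, and set

$$
F^\circ:=F_0,\qquad X^\circ:=\{(0,1)\}\times X_p . \tag{4}
$$

**Theorem 1** ([4, Theorem 5]). *There are problems and nominal data for which no finite-dimensional regulator (2) with $(f_c,h_c)\in\mathcal C^1$ achieves $\mathcal P_0$ robustly. The data (4) have this property for every choice of $\mathbf P$ and $\tau_{\mathcal X}$.* ◁

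*Proof.* Suppose that such a regulator regulates $(F_q,X^\circ)$ for some continuous $q$. Let $\xi$ be the bounded closed-loop solution given by Lemma 1. The sequence $\{\xi(2\pi k)\}_k$ has a cluster point, whose $w$-component is $(0,1)$. By Lemma 1, a steady-state trajectory $(w,x_p,x_c)$, defined on some $[0,T)$, starts at this point. Along it, $w(t)=(\sin t,\cos t)$ and $x_p\equiv0$. The equation for $\dot x_p$ in (3) therefore gives

$$
q(\sin t,\cos t)=-\sin t-h_c(x_c(t),0),\qquad t\in[0,T). \tag{5}
$$

The right-hand side has a finite right derivative at $t=0$, since $h_c$ and $x_c$ are $\mathcal C^1$. For

$$
q_\epsilon(w):=\epsilon\sqrt{|w_1|},\qquad \epsilon>0,
$$

the left-hand side is $\epsilon\sqrt{|\sin t|}$, which does not. Hence the regulator regulates none of the pairs $(F_{q_\epsilon},X^\circ)$.

As $\epsilon\to0$, we have $d_0(F_{q_\epsilon},F^\circ)=\epsilon\max_{\mathbf X}\sqrt{|w_1|}\to0$. Every neighborhood of $(F^\circ,X^\circ)$ thus contains one of these pairs, so the regulator is not robust. ∎

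**Remark 1.** As in [4], the exosystem, the output map and the initial set are not perturbed. Moreover, the nominal problem is solvable, so it is only robustness that fails. Indeed, consider the linear regulator

$$
\dot\eta_1=\eta_2,\qquad \dot\eta_2=-\eta_1+e,\qquad u=-e-\eta_2 .
$$

For $q=0$, the vector $z:=(x_p,\ \eta_1+w_2,\ \eta_2-w_1)$ obeys $\dot z=(-z_1-z_3,\ z_3,\ z_1-z_2)$. The characteristic polynomial $\lambda^3+\lambda^2+2\lambda+1$ is Hurwitz. The closed loop is therefore uniformly ultimately bounded, and its limit set lies in the invariant set $\{z=0\}$, on which $e=0$. ◁

## V. Smooth Perturbations

Theorem 1 is now proved. Since $q_\epsilon$ is not smooth, one may ask whether robustness becomes possible when only smooth perturbations are admitted. This section gives two negative answers.

### A. Dead Zones and Continuous Regulators

Choose a $\mathcal C^\infty$ function $\kappa:\mathbb R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $\sigma_\epsilon(u):=u\,\kappa(u/\epsilon)$, and let $G_\epsilon$ be obtained from $F^\circ$ by changing the plant equation to

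$$
\dot x_p=w_1+\sigma_\epsilon(u).
$$

Then $G_\epsilon\in\mathcal C^\infty$ and $d_0(G_\epsilon,F^\circ)\le2\epsilon$. It is well known that inverting a dead zone requires a jump (see, e.g., [10]). The next result, proved in Appendix A, applies this idea to robustness.

**Proposition 1.** *Let $\epsilon>0$.*

1. *If $u:[0,\infty)\to\mathbb R$ is uniformly continuous, no solution of $\dot e=\sin t+\sigma_\epsilon(u(t))$ tends to zero.*
2. *No regulator (2) with $(f_c,h_c)\in\mathcal C^0$ regulates $(G_\epsilon,X^\circ)$.*

*Hence Theorem 1 holds for continuous regulators, even if $\mathcal F$ is restricted to $\mathcal C^\infty$ maps, still with the weak $\mathcal C^0$ topology.* ◁

### B. Polynomial Perturbations

The perturbations constructed in [4] are polynomials, so the argument given there also applies to topologies finer than the one in its statement. For completeness, we derive this fact from (5) in Appendix B. Here the idea is the dimension count of [4], with samples in place of Fourier coefficients.

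**Proposition 2.** *Fix a regulator (2) with $(f_c,h_c)\in\mathcal C^1$. For $a\in\mathbb R^{n_c+1}$, let $p_a(w):=\sum_{j=0}^{n_c}a_jw_1^j$. The set of $a$ for which the regulator regulates $(F_{p_a},X^\circ)$ has Lebesgue measure zero. Hence, for every $k\in\mathbb N$, Theorem 1 holds with $\mathcal F=\mathcal C^k$ and the weak $\mathcal C^k$ topology.* ◁

## VI. Conclusions

The impossibility theorem of [4] follows from a mismatch of regularity: an arbitrarily small continuous perturbation can demand an input that no $\mathcal C^1$ regulator produces. Counting dimensions entered this paper only for the finer topologies of Proposition 2.

Item 1 of Proposition 1 does not depend on how the input is generated. It therefore also constrains the infinite-dimensional regulators suggested in [4], whenever the input they produce is uniformly continuous in time. This is consistent with [6], where the input enters the plant additively. Our results do not cover discontinuous regulators, nor regulators that are only continuous under $\mathcal C^1$-small perturbations.

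## Appendix

### A. Proof of Proposition 1

*Item 1.* Suppose that $e(t)\to0$. If $u(t)\ge0$ for all large $t$, then eventually $\dot e\ge\sin t$, so $e(2\pi k+\pi)-e(2\pi k)\ge2$ for large $k$. If $u(t)\le0$ for all large $t$, then likewise $e(2\pi k)-e(2\pi k-\pi)\le-2$. Both cases contradict $e(t)\to0$. Hence $u$ has zeros $t_k\to\infty$, and we may assume that $t_k$ converges modulo $2\pi$ to some $\theta$.

By uniform continuity, there is $\delta>0$ such that $|u|\le\epsilon$ on every interval $[t_k,t_k+\delta]$. On these intervals $\dot e=\sin t$. Thus, for all $r\in[0,\delta]$,

$$
0=\lim_{k\to\infty}\big(e(t_k+r)-e(t_k)\big)=\cos\theta-\cos(\theta+r).
$$

This is impossible, because the cosine is not constant on any interval.

*Item 2.* Suppose that a continuous regulator regulates $(G_\epsilon,X^\circ)$, and let $\xi=(w,x_p,x_c)$ be the bounded solution of Lemma 1. Each of its cluster points as $t\to\infty$ starts a steady-state trajectory, and so has $x_p=0$. Hence $e(t)\to0$ along $\xi$.

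The solution $\xi$ stays in a compact set, on which the closed-loop vector field is bounded and $h_c$ is uniformly continuous. Therefore $\xi$ is Lipschitz in $t$, and $u(t)=h_c(x_c(t),x_p(t))$ is uniformly continuous. This contradicts Item 1.

The last claim follows from Item 2, since $d_0(G_\epsilon,F^\circ)\le2\epsilon$. ∎

### B. Proof of Proposition 2

Write $n:=n_c$, and let $\varphi(t,z)$ be the solution of $\dot x_c=f_c(x_c,0)$ starting at $z$. For each integer $m\ge1$, let $D_m\subset\mathbb R^n$ be the set of $z$ for which this solution exists on $[0,1/m]$. As $f_c\in\mathcal C^1$, the set $D_m$ is open, and $\varphi(t,\cdot)$ is $\mathcal C^1$ on it for each $t\in[0,1/m]$ [9, Chapter V].

Set $t_i:=i/(m(n+1))$ for $i=0,\dots,n$. The numbers $\sin t_i$ are distinct, so the Vandermonde matrix $V_m:=\big((\sin t_i)^j\big)_{i,j=0}^n$ is invertible. Define the $\mathcal C^1$ map

$$
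\ell_m:D_m\to\mathbb R^{n+1},\qquad \ell_m(z):=-V_m^{-1}\Big(\sin t_i+h_c(\varphi(t_i,z),0)\Big)_{i=0}^{n}.
$$

If the regulator regulates $(F_{p_a},X^\circ)$, then (5) holds with $q=p_a$. Since $y\equiv0$ along that trajectory, $x_c(t)=\varphi(t,x_c(0))$. Taking $m$ with $1/m<T$ and evaluating (5) at $t_0,\dots,t_n$ gives $a=\ell_m(x_c(0))$.

A $\mathcal C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^{n+1}$ has an image of measure zero [11, Chapter 3]. All such $a$ therefore lie in the null set $\bigcup_m\ell_m(D_m)$. The last claim follows because the complement of this set accumulates at $0$, and $d_k(F_{p_a},F^\circ)\to0$ as $a\to0$. ∎
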